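# Invariance Without Recovery: Out-of-Distribution Robustness from Sublinearly Many Noisy Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

GRIT (Bai et al.) obtains out-of-distribution robustness by estimating an unstable subspace from noisy invariant pairs and removing it. At a fixed signal-to-noise ratio, this estimation needs more pairs than the feature dimension $d$. We show that robust prediction can need polynomially fewer, and we determine how many. Suppose the unstable subspace has fixed rank $r$, and the source second-moment matrix has norm at most one and trace at most $\tau$. Vanishing excess target risk is achievable from $k$ pairs if and only if
$$k\gg d^{1-1/r}(\tau+\sqrt d)^{1/r}.$$
For features of bounded energy the threshold is $d^{1-1/(2r)}$, a budget at which the pairs alone can be indistinguishable from pure noise. If the clean pair spectrum is known and has $s$ distinct values, the threshold becomes $d^{1-1/s}\tau^{1/s}$, which does not involve $d$ for balanced collections. A polynomial-time method attains both thresholds by passing gradients through cross-fitted polynomials of the pair covariance. The matching lower bounds apply to every learner and lose no logarithmic factors. When $k=o(d)$, GRIT, quadratic prediction consistency, and every learner with bounded coefficients fail.

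## 1 Introduction

An invariant pair shows the same content under two conditions that a predictor should treat alike. Bai et al. model the feature difference of such a pair as a vector in an unknown unstable subspace $\mathcal U$ plus isotropic noise. Their method, GRIT, estimates $\mathcal U$ by principal components and fits a linear predictor on the complement. At a fixed signal-to-noise ratio, its target-risk bound has order $\sqrt{d/k}$ for $k\ge d$ pairs.

Several results suggest that a budget linear in $d$ is unavoidable. GRIT's subspace estimator is minimax optimal (Cai and Zhang, 2018). Recent lower bounds for linear representation repair and concept erasure also scale linearly with $d$ (Aimoldin et al., 2026; Kaleem, 2026). All of these concern the quality of a removed subspace. A robust predictor, however, is a single vector that must predict well and satisfy $r$ orthogonality constraints. We ask: **Can a predictor learn to ignore a subspace that the pairs are too few to reveal, and how many pairs does this take?**

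It can, and the exponent of $d$ depends on the rank. We make three contributions.

1. **A method that never estimates the subspace.** The projector onto $\mathcal U^\perp$ is a polynomial of degree $r$ in the clean pair covariance. We learn such a polynomial and apply it to gradients, using an independent batch of pairs for each factor. The guarantee covers non-Gaussian noise and finite labeled samples (Theorem 1).
2. **The exact pair threshold.** Matching upper and lower bounds identify the threshold for every fixed rank and every source energy, with the clean spectrum unknown (Theorem 2) or known (Theorem 4). They also give the sample threshold for estimating the distance from a vector to a spiked eigenspace (Corollary 3).
3. **A separation from projection and consistency.** With $o(d)$ pairs, GRIT and prediction consistency fail however they are tuned (Proposition 1). Every successful learner must sometimes output coefficients of norm at least of order $(d/k)^{r/2}$ (Proposition 2).

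## 2 Problem Setup: Source Energy and Pair Information

We work in the model of Bai et al. Features $z\in\mathbb R^d$ and labels $y\in\{-1,1\}$ have source distribution $p$. The logistic risk is $R_p(w)=\mathbb E_p\,\ell(yw^\top z)$, where $\ell(t)=\log(1+e^{-t})$. The unstable subspace $\mathcal U$ has dimension $r$, and $\mathcal S=\mathcal U^\perp$. Write $C_p=\mathbb E_p[zz^\top]$ and $\|x\|_H^2=x^\top Hx$. Unmarked norms are Euclidean or operator norms.

**Assumption 1 (Source energy).** *We have $\|C_p\|\le1$ and $\operatorname{tr}C_p\le\tau$, where $1\le\tau\le d$. The risk $R_p$ has a minimizer $w^*$ over $\mathcal S$ with $\|w^*\|\le B$.*

Unit-norm embeddings have $\tau=1$, and whitened features have $\tau=d$.

Let $\mathcal Q_\rho$ contain the targets $q$ that can be coupled to $p$ so that $(P_{\mathcal S}z,y)$ is unchanged and the feature displacement $\Delta$ satisfies $\mathbb E[\Delta\Delta^\top]\preceq\rho^2P_{\mathcal U}$. The *excess target risk* is
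$$\mathcal E(w)=\sup_{q\in\mathcal Q_\rho}R_q(w)-R_p(w^*).$$
Since $\ell$ is 1-Lipschitz, we have the decomposition of Bai et al. (Theorem 1, with zero bridge shift):
$$\mathcal E(w)\le R_p(w)-R_p(w^*)+\rho\|P_{\mathcal U}w\|.\tag{1}$$

The learner receives $n$ independent labeled source examples and, independently, $k$ pair differences.

**Assumption 2 (Pairs).** *The differences are $\delta_j=u_j+\xi_j$, with deterministic $u_j\in\mathcal U$. The clean covariance $\Sigma=k^{-1}\sum_ju_ju_j^\top$ has $r$th eigenvalue at least $g$, and $k^{-1}\sum_j\|u_j\|^4\le G^2$. The noises are independent and centered, have covariance $\sigma^2I$, and satisfy $\mathbb E\langle v,\xi_j\rangle^4\le K\sigma^4$ for unit $v$.*

Compared with the pair assumption of Bai et al., this weakens sub-Gaussianity to a fourth moment and adds an upper bound on the clean signals.

The parameters $r\ge1$, $g,\sigma,B,\rho>0$, $K\ge3$, and $G\ge(r+1)g$ are fixed and known. The last condition is mild, since $G\ge rg$ is needed for any collection to exist. Constants $c,C$ depend only on fixed parameters. The pairs can be rescaled freely, so only the ratios $g/\sigma^2$ and $G/\sigma^2$ matter.

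**Uniform robustness.** Let $k,n,\tau$ depend on $d\to\infty$. A learner $\widehat w$ is *uniformly robust* if
$$\sup\Pr\{\mathcal E(\widehat w)>\epsilon\}\to0\quad\text{for every }\epsilon>0,$$
where the supremum is over instances satisfying Assumptions 1–2. We write $a\gg b$ for $a/b\to\infty$.

## 3 Polynomial Filtering: Removing Directions Without Estimating Them

If $\lambda_1,\dots,\lambda_r$ are the positive eigenvalues of $\Sigma$, then
$$P_{\mathcal S}=\prod_{i=1}^r(I-\Sigma/\lambda_i).\tag{2}$$
The eigenvalues are unknown. However, every polynomial $f$ with $f(0)=1$ satisfies
$$\|f(\Sigma)\gamma\|^2=\|P_{\mathcal S}\gamma\|^2+\|f(\Sigma)\gamma-P_{\mathcal S}\gamma\|^2.\tag{3}$$
Minimizing the left side therefore projects $\gamma$. This is the minimum-residual principle of Paige and Saunders (1975), and it uses only the scalars $\gamma^\top\Sigma^j\gamma$ for $j\le2r$.

**The filter.** Take $2r$ disjoint batches of $m$ pairs. From each, form $m^{-1}\sum_j\delta_j\delta_j^\top-\sigma^2I$, and call these matrices $A_1,\dots,A_r,A_1',\dots,A_r'$. For a unit vector $\gamma$:

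1. Set $\gamma_0=\gamma_0'=\gamma$, $\gamma_i=A_i\gamma_{i-1}$, and $\gamma_i'=A_i'\gamma_{i-1}'$.
2. Let $\widehat M$ be the positive semidefinite matrix nearest in Frobenius norm to $(\langle\gamma_i,\gamma_j'\rangle)_{0\le i,j\le r}$.
3. Let $\widehat\theta$ minimize $\theta^\top\widehat M\theta$ over $\Theta=\{\theta:\theta_0=1,\ |\theta_i|\le\binom ri g^{-i}\}$.
4. Return $\mathsf F(\gamma)=\sum_{i=0}^r\widehat\theta_i\gamma_i$.

Extend $\mathsf F$ to all vectors by positive homogeneity.

**Fitting.** Fix a number of rounds $T$. Draw $2rT$ disjoint batches of $m=\lfloor k/(2rT)\rfloor$ pairs uniformly at random. Starting from $w_1=0$, round $t$ computes the average loss gradient $\gamma^{(t)}$ at $w_t$ on $\lfloor n/T\rfloor$ fresh labeled examples. It then uses a filter $\mathsf F_t$ built from fresh batches:
$$w_{t+1}=w_t-\frac B{\sqrt T}\,\mathsf F_t(\gamma^{(t)}),\qquad \widehat w=\frac1T\sum_{t=1}^Tw_t.\tag{4}$$
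The cost is $O((k+n)d)$ operations and $T$ convex quadratic programs in $r$ variables.

**Relationship to projection.** When $m\ll d$, the Euclidean error of the filter can be of order $(d/m)^{r/2}$. This error is spread over all $d$ directions. The risk sees it only through $C_p$ and $P_{\mathcal U}$, whose traces are at most $\tau$ and $r$. Gradients remain bounded however large the iterate becomes, so the error is not amplified between rounds.

## 4 Theoretical Analysis

### 4.1 Finite-pair guarantee for filtering

**Theorem 1 (Polynomial filtering).** *Suppose Assumptions 1–2 hold, $\eta\in(0,1)$, $\lfloor n/T\rfloor\ge\tau$, and $m\ge T/\eta$. Define*
$$\nu=\frac1m\Big(1+\frac dm\Big)^{r-1},\qquad
\chi^2=\underbrace{\tau\nu}_{\text{(a)}}+\underbrace{\sqrt d\,\nu+\sqrt\nu}_{\text{(b)}}+\underbrace{\sqrt{T/(\eta m)}}_{\text{(c)}}.$$
*With probability at least $1-\eta$, the predictor (4) satisfies*
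$$\mathcal E(\widehat w)\le\frac C\eta\Big(\frac1{\sqrt T}+\sqrt T\,\chi\Big).\tag{5}$$
*There is also a random $\bar w\in\mathcal S$ such that, for every fixed $0\preceq H\preceq I$ with $\operatorname{tr}H\le\tau$, the same bound holds with the same probability for $R_p(\bar w)-R_p(w^*)+\|\widehat w-\bar w\|_H$.*

Term (a) is the filter noise visible to the source. Term (b) is the cost of learning the polynomial. Term (c) accounts for splitting a designed collection into batches.

The last assertion covers targets outside $\mathcal Q_\rho$. Taking $H=\mathbb E_q[zz^\top]$ shows that, on any fixed target obeying the energy bounds, $\widehat w$ predicts almost like an exactly invariant, nearly source-optimal predictor.

### 4.2 How many pairs does robustness require?

**Theorem 2 (Pair threshold).** *Let $k\to\infty$ and $n\gg\tau$. A uniformly robust learner exists if and only if*
$$k\gg d^{1-1/r}(\tau+\sqrt d)^{1/r}.\tag{6}$$
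*Polynomial filtering is uniformly robust under (6) if $T$ grows sufficiently slowly. Condition (6) remains necessary when the pair noise is Gaussian and the learner knows $p$.*

For $\tau\le\sqrt d$, the thresholds at ranks $1,2,3,\dots$ are $d^{1/2},d^{3/4},d^{5/6},\dots$. The threshold is linear in $d$ exactly when $\tau$ is of order $d$.

The two summands in (6) reflect different obstacles. The $\tau$ term arises because cancelling an unstable component adds noise to the source predictions. The $\sqrt d$ term arises because the learner must decide whether a source-predictive direction has any stable component. The second obstacle is a statement about spiked covariance models.

**Corollary 3 (Distance to the unstable subspace).** *Let $k\to\infty$, and let $\gamma$ be a given unit vector. Under Assumption 2, $\|P_{\mathcal S}\gamma\|$ has a uniformly consistent estimator if and only if $k\gg d^{1-1/(2r)}$.*

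### 4.3 What changes when the clean spectrum is known?

The strength of a designed intervention may be known even when its direction is not. Fix numbers $\lambda_1^\circ\ge\dots\ge\lambda_r^\circ>g$, and suppose $G\ge(r+1)\lambda_1^\circ$. Call a collection *calibrated* if $|\lambda_i(\Sigma)-\lambda_i^\circ|\le k^{-1/4}$ for all $i\le r$.

**Theorem 4 (Calibrated collections).** *Suppose the numbers $\lambda_i^\circ$ take exactly $s$ distinct values. Let $k\to\infty$ and $n\gg\tau$. A learner that is uniformly robust over calibrated collections exists if and only if*
$$k\gg d^{1-1/s}\tau^{1/s}.\tag{7}$$
*Necessity again holds with Gaussian pair noise and known $p$.*

In GRIT's bound, balancing a collection improves the signal-to-noise factor. Here it changes the exponent of $d$. A balanced calibrated collection has $s=1$ and needs only $k\gg\tau$.

### 4.4 Can projection or consistency reach the threshold?

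Let $\widetilde\Sigma=k^{-1}\sum_j\delta_j\delta_j^\top$. GRIT minimizes $R_p$ over vectors orthogonal to a chosen number of leading eigenvectors of $\widetilde\Sigma$. Prediction consistency minimizes $R_p(w)+\lambda w^\top\widetilde\Sigma w$.

**Proposition 1 (Failure with sublinearly many pairs).** *Let $r\le k=o(d)$ and $\tau=1$. There are instances on which, with probability tending to one, $\mathcal E\ge c$ simultaneously for GRIT at every rank up to $k$ and for prediction consistency at every $\lambda>0$.*

Both methods can satisfy all the observed pairs by making a negligible change to the spurious predictor. The next result rules out a much larger class of methods.

**Proposition 2 (Large coefficients are necessary).** *Let $k\to\infty$ and $k=o(d)$, and let $\widehat w$ be uniformly robust. For every $\eta>0$ there is $c_\eta>0$ such that, for all large $d$, some instance has*
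$$\Pr\{\|\widehat w\|\ge c_\eta(d/k)^{r/2}\}\ge1-\eta.$$

Thus no combination of orthogonal projections with a fixed ridge penalty or a fixed norm constraint can succeed with $o(d)$ pairs.

## 5 Related Work

**Learning from pairs and removing subspaces.** The model and the decomposition (1) are due to Bai et al. Their target-risk lower bound concerns GRIT itself in dimension two. Aimoldin et al. (2026) find the exact minimax risk of removing a mean shift by a linear map with bounded distortion, and Kaleem (2026) proves a related bound for erasers fitted from labels. Their losses measure what a refitted probe can recover, so they reduce to subspace estimation. Our loss concerns one predictor, and their linear dependence on $d$ does not apply to it.

**Estimation from sublinearly many samples.** Kong and Valiant (2017, 2018) use unbiased estimates of covariance polynomials to estimate spectra and prediction risks from $o(d)$ samples. Our moment estimates, and the appearance of exponents of the form $1-1/j$, follow their idea. They estimate how well a model could predict when the model cannot be learned, with an exponent that depends on the accuracy. We construct the predictor, with an exponent determined exactly by the rank.

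**Correcting inconsistent principal components.** Goldberg, Papanicolaou and Shkolnik (2022) and Gurdogan and Shkolnik (2024) construct vectors asymptotically orthogonal to a spiked eigenspace without estimating it consistently. This is the closest precedent for the phenomenon studied here. Their spikes grow linearly with $d$, so the sample eigenvectors remain informative. Our spikes are bounded and lie far below the detection threshold (Onatski, Moreira and Hallin, 2013). Proposition 1 is related in spirit to the conflict between interpolation and invariance shown by Wald et al. (2023).

**Proof techniques.** The lower bound uses Golub–Kahan bidiagonalization (1965), the adaptive Gaussian conditioning used in matrix-vector query lower bounds (Simchowitz, El Alaoui and Recht, 2018), and the standard second-moment method. Our learner sees the whole data matrix. We show that $2r$ matrix-vector products capture, asymptotically, all its information about the relevant test. The optimization step is the usual analysis of averaged stochastic gradient descent (Nemirovski et al., 2009).

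## 6 Discussion and Conclusion

Learning to ignore an unstable subspace can take polynomially fewer pairs than learning the subspace. The number of pairs is governed by the source energy, the rank, and what is known about the clean spectrum.

The results have several limits. They locate the threshold for vanishing excess risk, and we do not claim that (5) has optimal dependence on accuracy or confidence. The constants deteriorate with $r$. The clean signals are bounded, and the noise is isotropic with known variance. Filtering protects one predictor and does not erase information from the features. We report no experiments, so its usefulness at the dimensions of current embeddings remains open.

## A Proofs of the Upper Bounds

### A.1 Accuracy of one filter

Let $\Sigma_b$ be the clean covariance of batch $b$, and put $\kappa=\sqrt{T/(\eta m)}\le1$. Sampling without replacement gives $\mathbb E\|\Sigma_b-\Sigma\|_F^2\le G^2/m$. By Markov's inequality and a union bound, with probability at least $1-\eta/2$ all $2rT$ batches satisfy
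$$\|\Sigma_b-\Sigma\|\le2\sqrt r\,G\kappa.\tag{8}$$
Throughout Appendix A we condition on such a partition. The batch matrices are then independent, with means $\Sigma_b$. Since $\|\Sigma\|\le G$, we also have $\|\Sigma_b\|\le C$.

**Lemma 1 (Filter error).** *For fixed $\gamma$ and $0\preceq H\preceq I$ with $\operatorname{tr}H\le r\tau$,*
$$\mathbb E\|\mathsf F(\gamma)-P_{\mathcal S}\gamma\|_H^2\le C\chi^2\|\gamma\|^2.$$

*Proof.* We bound the covariance of each iterate in operator norm, and then control the fitted polynomial. Assume $\|\gamma\|=1$.

For fixed unit vectors $x,v$, each pair contributes to $v^\top A_ix$ the random part
$$m^{-1}\big[\langle v,u_j\rangle\langle x,\xi_j\rangle+\langle x,u_j\rangle\langle v,\xi_j\rangle+\langle v,\xi_j\rangle\langle x,\xi_j\rangle\big].$$
Independence gives $\operatorname{Var}(v^\top A_ix)\le3(2\sigma^2\|\Sigma_i\|+K\sigma^4)/m\le C/m$.

The mean $\mathbb E\gamma_i=\Sigma_i\cdots\Sigma_1\gamma$ is bounded, and by (8) it is within $C\kappa$ of $\Sigma^i\gamma$. Put $V_i=\|\operatorname{Cov}(\gamma_i)\|$, so $V_0=0$. The law of total variance gives
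$$V_i\le\frac Cm\mathbb E\|\gamma_{i-1}\|^2+CV_{i-1}\le\frac Cm+C\Big(1+\frac dm\Big)V_{i-1}.$$
Hence $V_i\le Cm^{-1}(1+d/m)^{i-1}\le C\nu$ for $1\le i\le r$, and
$$\mathbb E\|\gamma_i-\Sigma^i\gamma\|_H^2\le C(\kappa^2+\tau\nu).\tag{9}$$

The primed and unprimed sequences are independent. The inner product of their centered parts therefore has second moment $\operatorname{tr}(\operatorname{Cov}\gamma_i\operatorname{Cov}\gamma_j')\le Cd\nu^2$. Each mixed term has second moment at most $C\nu$. The matrix $M=(\gamma^\top\Sigma^{i+j}\gamma)_{i,j}$ is positive semidefinite, so projection onto that cone cannot increase the distance to it. Thus
$$\mathbb E\|\widehat M-M\|_F\le C(\kappa+\sqrt\nu+\sqrt d\,\nu).\tag{10}$$

Write $f_\theta(x)=\sum_i\theta_ix^i$, so that $\theta^\top M\theta=\|f_\theta(\Sigma)\gamma\|^2$. The coefficient vector $\theta^*$ of (2) lies in the bounded set $\Theta$. By (3) and the optimality of $\widehat\theta$,
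$$\|f_{\widehat\theta}(\Sigma)\gamma-P_{\mathcal S}\gamma\|^2=\widehat\theta^\top M\widehat\theta-\theta^{*\top}M\theta^*\le C\|\widehat M-M\|_F.$$
Also $\|\mathsf F(\gamma)-f_{\widehat\theta}(\Sigma)\gamma\|_H\le C\sum_i\|\gamma_i-\Sigma^i\gamma\|_H$ pointwise. Combining these inequalities with (9) and (10) proves the lemma. ∎

### A.2 Proof of Theorem 1

*Proof.* We compare the iterates with a sequence that applies the true projector to the same gradients. Put $h=B/\sqrt T$, $\bar w_1=0$, and $\bar w_{t+1}=\bar w_t-hP_{\mathcal S}\gamma^{(t)}$. Let $\bar w=T^{-1}\sum_{t\le T}\bar w_t\in\mathcal S$.

For all $w$ and $x$, we have $|\langle\nabla R_p(w),x\rangle|\le\|x\|_{C_p}$. In particular $\|\nabla R_p(w)\|\le1$, and
$$\mathbb E\|\gamma^{(t)}\|^2\le1+\tau/\lfloor n/T\rfloor\le2.$$
Each filter is independent of its input. Lemma 1 therefore gives, for every $H$ allowed there,
$$\mathbb E\|w_t-\bar w_t\|_H\le ChT\chi\le C\sqrt T\chi.\tag{11}$$

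Expanding $\|\bar w_{t+1}-w^*\|^2$ and using $\bar w_t-w^*\in\mathcal S$ yields
$$\sum_t\langle\gamma^{(t)},\bar w_t-w^*\rangle\le\frac{B^2}{2h}+\frac h2\sum_t\|\gamma^{(t)}\|^2.$$
Given the past, $\gamma^{(t)}$ has mean $\nabla R_p(w_t)$. Convexity and the gradient bound give
$$R_p(\bar w_t)-R_p(w^*)\le\langle\nabla R_p(w_t),\bar w_t-w^*\rangle+2\|w_t-\bar w_t\|_{C_p}.$$
Average over $t$ and apply (11). The variable
$$R_p(\bar w)-R_p(w^*)+\|\widehat w-\bar w\|_{C_p}+\rho\|\widehat w-\bar w\|_{P_{\mathcal U}}+\|\widehat w-\bar w\|_H$$
then has expectation at most $C(T^{-1/2}+\sqrt T\chi)$. It is nonnegative because $\bar w\in\mathcal S$, and it dominates $\mathcal E(\widehat w)$ by (1). Markov's inequality at level $\eta/2$ completes the proof. ∎

### A.3 Sufficiency in Theorem 2, Corollary 3, and Theorem 4

*Proof.* In each case the filter error vanishes for fixed $T$ and $\eta$.

Under (6), we have $(\tau+\sqrt d)d^{r-1}/k^r\to0$. Since $\tau+\sqrt d\le2d$, we also have $(\tau+\sqrt d)/k\to0$. Thus $(\tau+\sqrt d)\nu\to0$ and $\chi\to0$ for fixed $T,\eta$. Taking $\eta=T^{-1/4}$ and letting $T\to\infty$ sufficiently slowly makes (5) vanish.

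For Corollary 3, use one filter. By (3), $\min_\Theta\theta^\top\widehat M\theta$ differs from $\|P_{\mathcal S}\gamma\|^2$ by at most $C\|\widehat M-M\|_F$. By (10), this error vanishes in probability when $k\gg d^{1-1/(2r)}$.

For Theorem 4, replace the fitted polynomial by $f(x)=\prod_\lambda(1-x/\lambda)$, where $\lambda$ runs over the $s$ distinct calibrated values. Then $\|f(\Sigma)-P_{\mathcal S}\|\le Ck^{-1/4}$, and only $\gamma_0,\dots,\gamma_s$ are needed. The proofs of Lemma 1 and Theorem 1 apply with
$$\chi^2=\frac\tau m\Big(1+\frac dm\Big)^{s-1}+\kappa^2+k^{-1/2}.$$
This vanishes under (7) for fixed $T,\eta$, and we conclude as before. ∎

## B Proofs of the Lower Bounds

Rescale the pairs so that $\sigma=1$. We use one source, which carries no information about $\mathcal U$, and a prior on pair collections. The symbols $O_P$ and $o_P$ refer to $d\to\infty$.

### B.1 A source on which robustness determines the predictor

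Let $z\sim N(0,C_p)$, where
$$C_p=\operatorname{diag}(1/2,\omega,\dots,\omega),\qquad\omega=\tau/(2d).$$
This satisfies the energy bounds. Let $\mathbb E[y\mid z]$ be a small positive multiple of $\operatorname{sign}(z_1)$, and define $\mu$ by $\mathbb E[yz]=2\mu e_1$. Put $\psi(t)=\log(2\cosh(t/2))$ and $\Psi(t)=\mathbb E\psi(tZ)$ for standard normal $Z$. Since $\ell(t)=\psi(t)-t/2$,
$$R_p(w)=\Psi(\|w\|_{C_p})-\mu\langle w,e_1\rangle.\tag{12}$$

**Lemma 2 (From risk to geometry).** *Fix $c_0\in(0,1]$, and let $\mu>0$ be sufficiently small in terms of $c_0,B,\rho$. Suppose $a=\|P_{\mathcal S}e_1\|\in\{0\}\cup[c_0,1]$. If $a=0$, then $w^*=0$. Otherwise $w^*=tP_{\mathcal S}e_1/a$ with $c\le t\le B$. In both cases, every $w$ satisfies*
$$\|P_{\mathcal U}w\|+\min\{1,\|w-w^*\|_{C_p}^2\}\le C\mathcal E(w).\tag{13}$$
*The constants do not depend on $d$, $\tau$, or $\mathcal U$.*

*Proof.* We identify the stable optimum, and then evaluate an adverse target and the source itself.

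We have $\|w\|_{C_p}^2=(1/2-\omega)\langle w,e_1\rangle^2+\omega\|w\|^2$. Within $\mathcal S$, a component orthogonal to $P_{\mathcal S}e_1$ therefore only increases (12). This settles the case $a=0$.

Otherwise put $v=P_{\mathcal S}e_1/a$, so that $a/\sqrt2\le\|v\|_{C_p}\le1$. Stationarity along $v$ reads
$$\Psi'(t\|v\|_{C_p})=\mu a/\|v\|_{C_p}\in[c_0\mu,\sqrt2\mu].$$
Here $\Psi'(0)=0$, $\Psi''(0)=1/4$, and $0<\Psi''\le1/4$. For small $\mu$ the equation has a solution with $4c_0\mu\le\|w^*\|_{C_p}\le8\mu$. Hence $4c_0\mu\le t\le8\sqrt2\mu/c_0\le B$.

In both cases $\nabla R_p(w^*)\in\mathcal U$. For small $\mu$,
$$\|\nabla R_p(w^*)\|\le\tfrac14\|w^*\|_{C_p}+\mu\le\rho/8,\qquad\mathbb E|\ell'(yw^{*\top}z)|\ge1/4.$$
Let $h=\|P_{\mathcal U}w\|$. The displacement $\Delta=-\rho yP_{\mathcal U}w/h$, taken to be zero if $h=0$, defines a target in $\mathcal Q_\rho$ that lowers every margin by $\rho h$. Convexity of $\ell$ gives
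$$\mathcal E(w)\ge\langle\nabla R_p(w^*),w-w^*\rangle+\rho h/4\ge\rho h/8.$$

On $\|w\|_{C_p}\le2$, the Hessian $\mathbb E[\psi''(w^\top z)zz^\top]$ is at least $cC_p$, as one sees by whitening $z$. Taking $q=p$ and using convexity along rays from $w^*$ gives
$$\mathcal E(w)\ge-\rho h/8+c\min\{1,\|w-w^*\|_{C_p}^2\}.$$
The two lower bounds on $\mathcal E(w)$ imply (13). ∎

### B.2 A chain of hidden directions

Let $v_0=e_1$. For $1\le j\le s$, independently draw $v_j\sim N(0,(I-e_1e_1^\top)/d)$ and $x_j\sim N(0,I_k)$. The observed differences are the columns of
$$D=L+N,\qquad L=\sum_{j=1}^s(\alpha_jv_{j-1}+\beta_jv_j)x_j^\top,\qquad\mathcal U=\operatorname{col}(L),\tag{14}$$
where $N$ has independent standard normal entries, $\alpha_j>0$, and $\beta_j\ge0$. Let $J$ have rows $0,\dots,s$, columns $1,\dots,s$, and nonzero entries $J_{j-1,j}=\alpha_j$ and $J_{j,j}=\beta_j$. Put $V=[v_1,\dots,v_s]$ and $X=[x_1,\dots,x_s]$. Then
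$$V^\top V=I+O_P(d^{-1/2}),\qquad X^\top X=kI+O_P(\sqrt k).\tag{15}$$

Suppose $k\to\infty$ and $k=O(d)$. By (15), the positive clean eigenvalues are within $O_P(k^{-1/2})$ of those of $J^\top J$. The law of large numbers gives $k^{-1}\sum_j\|u_j\|^4\le s(s+2)\|J\|^4+o_P(1)$.

**Unknown spectrum.** Take $s=r$, $\alpha_j=\alpha$, and $\beta_j=\beta$, where $\alpha>\beta>0$ and
$$(\alpha-\beta)^2>g,\qquad r(r+2)(\alpha+\beta)^4<G^2.$$
This is possible because $G\ge(r+1)g$. Call the resulting law $\mathbb P_1$. Let $\mathbb P_0$ be the same law with $\beta_r=0$. In both cases the singular values of $J$ lie in $[\alpha-\beta,\alpha+\beta]$, so Assumption 2 holds with probability tending to one. Under $\mathbb P_0$, we have $\mathcal U=\operatorname{span}(v_0,\dots,v_{r-1})\ni e_1$.

**Known spectrum.** Form the diagonal matrix whose entries are zero and the $s$ distinct calibrated values. Lanczos tridiagonalization from the all-ones vector, which is cyclic, gives a positive semidefinite tridiagonal matrix with positive off-diagonal entries. Its null vector has a nonzero last entry, so its leading $s\times s$ block is positive definite. Its Cholesky factorization is therefore $JJ^\top$, with all $\alpha_j,\beta_j>0$, and $J^\top J$ has the required eigenvalues.

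If $s<r$, build the chain in the first $d-r+s$ coordinates. Put independent Gaussian signals, with the repeated eigenvalues as variances, on the other $r-s$ coordinates. Those rows are independent of the chain and act as private randomness for the learner. The collection is calibrated and satisfies Assumption 2 with probability tending to one. We suppress this padding below.

**Consequences of robustness.** When all $\beta_j>0$, let $\zeta$ be the unit null vector of $J^\top$ with $\zeta_0>0$. All its entries are nonzero, and (15) gives
$$P_{\mathcal S}e_1=\zeta_0\sum_{j=0}^s\zeta_jv_j+o_P(1).\tag{16}$$
Apply Lemma 2 with $c_0=\zeta_0/2$. A uniformly robust learner must satisfy
$$\|P_{\mathcal U}\widehat w\|=o_P(1),\qquad\|\widehat w-w^*\|_{C_p}=o_P(1).\tag{17}$$
The second relation gives $\langle\widehat w,v_0\rangle\ge c-o_P(1)$. The first gives $\alpha_j\langle\widehat w,v_{j-1}\rangle+\beta_j\langle\widehat w,v_j\rangle=o_P(1)$ for every $j$. Following the chain, there is $c>0$ such that, with probability tending to one,
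$$\langle\widehat w,e_1\rangle\ge c\quad\text{and}\quad|\langle\widehat w,v_s\rangle|\ge c.\tag{18}$$

### B.3 How well can a learner align with the end of the chain?

Call a vector *observable* if it is a function of $D$ and independent randomness. Put $\phi=\sqrt{k/d}$.

**Lemma 3 (Decay of alignment).** *If $k\to\infty$ and $\phi\to0$, every sequence of observable unit vectors $w$ satisfies*
$$\langle w,v_s\rangle=O_P(\phi^s+d^{-1/2}).$$

*Proof.* The posterior of $V$ given $X$, and that of $X$ given $V$, are Gaussian. Combining their mean equations gives a recursion that gains a factor $\phi$ at each link.

Delete the first rows of $D$ and $J$ to obtain $Y$ and $\Gamma$. Regard $V$ and $w$ as having $d-1$ rows. Then $Y=V\Gamma X^\top+N'$ with Gaussian $N'$, and $Q=\Gamma^\top\Gamma$ is tridiagonal. The singular values of $N'$ are $\sqrt d+O_P(\sqrt k)$, and $\|V\Gamma X^\top\|=O_P(\sqrt k)$. Hence
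$$Y^\top Y=d(I+F),\qquad\|F\|=O_P(\phi),$$
where $F$ is a function of $D$.

**Step 1: the two posterior equations.** Given $(X,D)$, the rows of $V$ are independent Gaussians with precision $\Lambda_V=dI+\Gamma X^\top X\Gamma^\top$. The conditional mean of $V$ is $YX\Gamma^\top\Lambda_V^{-1}$. By (15),
$$\Lambda_V^{-1}=d^{-1}(I+\phi^2\Gamma\Gamma^\top)^{-1}+O_P(\sqrt k/d^2).$$
Since $\Lambda_V\succeq dI$ and $\|YX\|=O_P(\sqrt{dk})$, every observable $w$ satisfies
$$w^\top V=d^{-1}(Y^\top w)^\top X(I+\phi^2Q)^{-1}\Gamma^\top+O_P(d^{-1/2})\|w\|.\tag{19}$$

Let $\mathsf e_j$ be the standard basis of $\mathbb R^s$. Given $(V,D)$, the rows of $X$ are independent Gaussians with precision
$$\Lambda_X=I+\alpha_1^2\mathsf e_1\mathsf e_1^\top+\Gamma^\top V^\top V\Gamma.$$
The conditional mean of $X\Lambda_X$ is $\alpha_1D^\top e_1\mathsf e_1^\top+Y^\top V\Gamma$. For an observable unit vector $h$ and $j\ge2$, this and (15) give
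$$h^\top X(I+Q)\mathsf e_j=(Yh)^\top V\Gamma\mathsf e_j+O_P(1).$$
Substitute (19) with $w=Yh$, and put $\widetilde Q=(I+\phi^2Q)^{-1}Q$. For $j\ge2$,
$$\langle h,x_j\rangle=\sum_i(\widetilde Q-Q)_{ij}\langle h,x_i\rangle+\sum_i\widetilde Q_{ij}\langle Fh,x_i\rangle+O_P(1).\tag{20}$$

**Step 2: iteration.** We have $(Q^l)_{ij}=0$ for $l<|i-j|$. The Neumann series then shows that both $(\widetilde Q-Q)_{ij}$ and $\phi\widetilde Q_{ij}$ are $O(\phi^{\max\{1,|i-j|\}})$.

We claim that for each fixed integer $t\ge0$, every $j$, and every sequence of observable unit vectors $h$,
$$\langle h,x_j\rangle=O_P\big(1+\sqrt k\,\phi^{\min\{j-1,t\}}\big).$$
This is immediate if $t=0$ or $j=1$. For the induction step, apply the claim to $h$ and to $Fh/\|Fh\|$ in (20), and use
$$\max\{1,|i-j|\}+\min\{i-1,t\}\ge\min\{j-1,t+1\}.$$
Taking $t=s$ gives $\langle h,x_j\rangle=O_P(1+\sqrt k\phi^{j-1})$.

Finally, $\Gamma^\top\mathsf e_s=\beta_s\mathsf e_s$, and the $i$th entry of $(I+\phi^2Q)^{-1}\mathsf e_s$ is $O(\phi^{2(s-i)})$. The vector $Y^\top w$ is observable and has norm $O_P(\sqrt d)$. Equation (19) therefore gives
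$$\langle w,v_s\rangle=O_P\big(d^{-1/2}(1+\sqrt k\phi^{s-1})\big)=O_P(d^{-1/2}+\phi^s).\qquad∎$$

### B.4 Can a learner detect the last link?

**Lemma 4 (Contiguity).** *Let $k\to\infty$ and $k=O(d^{1-1/(2r)})$. For any functions $f_d(D)\in[0,1]$, if $\mathbb E_1f_d\to0$ then $\mathbb E_0f_d\to0$.*

*Proof.* We expose $D$ through $2r$ matrix-vector products. These products cannot reliably separate the two laws, and the unexposed part is asymptotically pure noise. The hypothesis says that $\phi^{2r}=O(d^{-1/2})$.

Set $a_0=e_1$. Let $\Pi_i$ project onto the complement of $a_0,\dots,a_i$, and let $\Pi_i'$ project onto the complement of $b_1,\dots,b_i$, with $\Pi_0'=I$. For $i=1,\dots,r$, define
$$\tilde b_i=\Pi_{i-1}'D^\top a_{i-1},\quad b_i=\frac{\tilde b_i}{\|\tilde b_i\|},\qquad\tilde a_i=\Pi_{i-1}Db_i,\quad a_i=\frac{\tilde a_i}{\|\tilde a_i\|}.$$
Call $\mathcal T=(\tilde b_i,\tilde a_i)_{i\le r}$ the transcript. With $\Pi=\Pi_{r-1}$ and $\Pi'=\Pi_r'$,
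$$D=\sum_{i=1}^r(a_{i-1}\tilde b_i^\top+\tilde a_ib_i^\top)+\Pi D\Pi'.$$

Each step reveals the projection of $D$ onto a subspace of matrices that is determined by the past and orthogonal to those already exposed. Therefore, given $(V,X)$ and the past,
$$\tilde b_i=\Pi_{i-1}'L^\top a_{i-1}+\varepsilon_i',\qquad\tilde a_i=\Pi_{i-1}Lb_i+\varepsilon_i,\tag{21}$$
where $\varepsilon_i'\sim N(0,\Pi_{i-1}')$ and $\varepsilon_i=\Pi_{i-1}Nb_i\sim N(0,\Pi_{i-1})$. Given $(V,X,\mathcal T)$, the remainder $\Pi D\Pi'$ is $\Pi L\Pi'$ plus standard Gaussian noise on the unexposed subspace. Write $\mathcal P(A)=A-\Pi A\Pi'$ for the projection onto the exposed subspace.

**Step 1: overlaps.** The estimates in this step hold under both laws. A noncentral chi-square stochastically dominates the central one, so $\|\tilde b_i\|\ge\sqrt k/2$ and $\|\tilde a_i\|\ge\sqrt d/2$ with probability tending to one. Put $\pi_i=\|[v_0,V]^\top a_i\|$. Equations (15) and (21) give
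$$\|X^\top b_i\|=O_P(1)(\sqrt k\,\pi_{i-1}+1),\qquad\pi_i=O_P(d^{-1/2})(\|X^\top b_i\|+1).$$
Starting from $\pi_0=1$, we obtain $\pi_i=O_P(\phi^i+d^{-1/2})$. In particular,
$$\pi_r^2=O_P(d^{-1/2}),\qquad\|X^\top b_r\|^2=O_P(d\phi^{2r}+1)=O_P(\sqrt d).\tag{22}$$

The products advance only one link at a time. Precisely,
$$\langle x_j,b_i\rangle=O_P(1),\qquad\langle v_j,a_i\rangle=O_P(d^{-1/2})\qquad\text{for }j>i.\tag{23}$$
We prove this by induction on $i$, starting from $\langle v_j,a_0\rangle=0$. Fix $j>i\ge1$.

In the expansion of $L^\top a_{i-1}$ in the vectors $x_l$, all coefficients are $O_P(1)$, and that of $x_j$ is $O_P(d^{-1/2})$ by induction. Thus (15) gives $\langle x_j,L^\top a_{i-1}\rangle=O_P(\sqrt k)$. Applying $\Pi_{i-1}'$ changes this by
$$\sum_{l<i}\langle x_j,b_l\rangle\langle b_l,L^\top a_{i-1}\rangle=O_P(\sqrt k).$$
The noise term $\langle x_j,\varepsilon_i'\rangle$ has the same order. Dividing by $\|\tilde b_i\|$ proves the first bound in (23).

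In the expansion of $Lb_i$ in the vectors $v_l$, all coefficients are $O_P(\sqrt k)$, and that of $v_j$ is $O_P(1)$ by the bound just proved. Thus $\langle v_j,Lb_i\rangle=O_P(1)$. Applying $\Pi_{i-1}$ changes this by $O_P(d^{-1/2}\sqrt k)$, and the noise contributes $O_P(1)$. Dividing by $\|\tilde a_i\|$ proves the second bound.

**Step 2: the transcript.** The variables $\mathcal H=(X,v_1,\dots,v_{r-1})$ have the same distribution under both laws. Let $L_0$ be the signal with $\beta_r=0$, and write $N=D-L_0$ in this step. By (21), the likelihood ratio of $(\mathcal H,\mathcal T)$ under $\mathbb P_1$ relative to $\mathbb P_0$ is
$$\Lambda=\mathbb E_v\exp\Big(\beta\langle N,\mathcal P(vx_r^\top)\rangle-\tfrac12\beta^2\|\mathcal P(vx_r^\top)\|_F^2\Big),$$
where only $v\sim N(0,\Pi_0/d)$ is integrated.

Put $t_i=\langle x_r,b_i\rangle$ and $\bar x=\sum_it_ib_i$. Then
$$\mathcal P(vx_r^\top)=(I-\Pi)vx_r^\top+\Pi v\bar x^\top.$$
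The two components of $v$ are independent, of dimensions $r-1$ and $d-r$. For $u\sim N(0,I_l/d)$,
$$\mathbb E e^{\langle u,h\rangle-\lambda\|u\|^2/2}=(1+\lambda/d)^{-l/2}e^{\|h\|^2/(2(d+\lambda))}.$$
Apply this to both components, discard the nonnegative exponent from the first, and use $\log(1+t)\le t$:
$$\frac2{\beta^2}\log\Lambda\ge-\frac{(r-1)\|x_r\|^2}{d}-\|\bar x\|^2+\frac{\|\Pi N\bar x\|^2}{d+\beta^2\|\bar x\|^2}.\tag{24}$$

We evaluate (24) under $\mathbb P_0$. By (22) and (23), $t_r^2=O_P(\sqrt d)$ and $\|\bar x\|^2=t_r^2+O_P(1)$. Moreover,
$$\Pi N\bar x=t_r\varepsilon_r+\sum_{i<r}t_i\Pi\varepsilon_i.$$
Given $\mathcal H$, both $t_r$ and the sum are determined before $\varepsilon_r$ is exposed. The squared norm therefore conditionally dominates $t_r^2$ times a chi-square with $d-r$ degrees of freedom. Hence the last term of (24) is at least $t_r^2(1-O_P(d^{-1/2}))$, and
$$\log\Lambda\ge-O_P(1).$$
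For $f(\mathcal T)\in[0,1]$ and every $A>0$, we have $\mathbb E_0f\le\mathbb P_0(\Lambda<e^{-A})+e^A\mathbb E_1f$. This proves the lemma for functions of the transcript.

**Step 3: the remainder.** Work under either law. Given $\mathcal T$, the posterior of $(V,X)$ has density proportional to
$$\exp\big(\langle\mathcal PD,L\rangle-\tfrac12\|\mathcal PL\|_F^2\big)$$
relative to its prior. It is invariant under $(V,X)\mapsto(OV,O'X)$ whenever the orthogonal maps $O$ and $O'$ fix $a_0,\dots,a_r$ and $b_1,\dots,b_r$, respectively. Indeed, these maps preserve the prior, fix $\mathcal PD$, and commute with $\mathcal P$.

Put $W=\Pi L\Pi'$. Let $\mathbb Q_W$ be the law of $OWO'^\top$ plus standard Gaussian noise on the unexposed subspace, where $O,O'$ are independent and Haar distributed on these two groups. By invariance, the conditional law of the remainder is the posterior average of $\mathbb Q_W$. The Gaussian second-moment identity gives
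$$\int\Big(\frac{d\mathbb Q_W}{d\mathbb Q_0}\Big)^2d\mathbb Q_0=\mathbb E_{O,O'}\exp\langle W,OWO'^\top\rangle.\tag{25}$$

Write $W=a_rh^\top+W'$, where $h=\Pi'L^\top a_r$ and $W'=\Pi_rL\Pi'$. By (22), $\|h\|^2=O_P(k/\sqrt d)$. The matrix $W'$ has rank at most $r$, and $\|W'\|^2=O_P(k)$.

Expand $W'$ in its singular vectors. The exponent in (25) becomes a sum of one term $\|h\|^2\vartheta'$ and at most $r^2$ terms $\lambda\vartheta\vartheta'$ with $0\le\lambda\le\|W'\|^2$. Within each term, $\vartheta$ and $\vartheta'$ are independent coordinates of uniform unit vectors in dimensions $d'=d-r-1$ and $k'=k-r$. Their even moments are at most those of Gaussians with the same variances. Thus
$$\mathbb Ee^{\lambda\vartheta'}\le e^{\lambda^2/(2k')},\qquad\mathbb Ee^{\lambda\vartheta\vartheta'}\le\Big(1-\frac{\lambda^2}{d'k'}\Big)^{-1/2}\quad(\lambda^2<d'k').$$
Both $\|h\|^4/k$ and $\|W'\|^4/(dk)$ are $O_P(k/d)=o_P(1)$. Hölder's inequality with $r^2+1$ factors shows that (25) is $1+o_P(1)$. Hence $\operatorname{TV}(\mathbb Q_W,\mathbb Q_0)\to0$ in probability, and therefore in expectation.

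Let $\bar f_d(\mathcal T)$ be the mean of $f_d(D)$ when the remainder is replaced by pure noise. We have shown that $\mathbb E_if_d=\mathbb E_i\bar f_d+o(1)$ for $i=0,1$. Applying Step 2 to $\bar f_d$ completes the proof. ∎

The calculation in Step 3, with no exposed vectors and $h=0$, also recovers the standard fact mentioned in the abstract. For Gaussian clean signals in a uniformly random subspace and $k=o(d)$, the pairs are within $o(1)$ of pure noise in total variation.

### B.5 Necessity in Theorem 2, Corollary 3, and Theorem 4

*Proof.* We assume that a uniformly robust learner exists below the threshold and derive a contradiction along a subsequence. The source is fixed, so the learner's output is observable even if it knows $p$.

If (7) fails, one of Cases 1–2 below holds along a subsequence. If (6) fails, one of Cases 1–3 holds along a subsequence, with $s=r$.

**Case 1: $k=O(d^{1-1/s}\tau^{1/s})$ and $\tau=o(d)$.** Then $\phi^{2s}+1/d=O(\omega)$ and $\omega\to0$. Since $C_p\succeq\omega I$, equation (17) gives
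$$\sqrt\omega\|\widehat w\|\le\|\widehat w-w^*\|_{C_p}+\sqrt\omega B=o_P(1).$$
Lemma 3 yields $\langle\widehat w,v_s\rangle=o_P(1)$, contradicting (18).

**Case 2: $k=O(d)$ and $\tau\ge cd$.** Now (17) gives $\|\widehat w-w^*\|=o_P(1)$. By Lemma 2 and (16),
$$\widehat w/\|\widehat w\|=\sum_j\zeta_jv_j+o_P(1).$$
Since $\zeta_s\ne0$, one could estimate $v_s$ with error $o_P(1)$ from $(D,X,v_1,\dots,v_{s-1})$. Given these variables, however, $v_s$ is an isotropic Gaussian on $e_1^\perp$ with coordinate variance $(d+\beta_s^2\|x_s\|^2)^{-1}$. This variance is at least $c/d$ with probability tending to one. The squared distance from $v_s$ to any estimate then conditionally dominates $c/d$ times a chi-square with $d-1$ degrees of freedom, a contradiction.

**Case 3: $k=O(d^{1-1/(2r)})$.** Under $\mathbb P_1$, equation (18) gives $\langle\widehat w,e_1\rangle\ge c$ with probability tending to one. Under $\mathbb P_0$, we have $e_1\in\mathcal U$, so Lemma 2 gives $\langle\widehat w,e_1\rangle=o_P(1)$. The function $f_d(D)=\Pr\{\langle\widehat w,e_1\rangle<c\mid D\}$ contradicts Lemma 4.

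For Corollary 3, rotate so that $\gamma=e_1$. The quantity $\|P_{\mathcal S}e_1\|$ equals zero under $\mathbb P_0$ and converges to $\zeta_0>0$ under $\mathbb P_1$. A uniformly consistent estimator would therefore also contradict Lemma 4. ∎

### B.6 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We exhibit a nearly source-optimal vector that satisfies every observed pair exactly. Use the source (12) with $\tau=1$, Gaussian pair noise, and any admissible collection with $e_1\in\mathcal U$.

Let $P$ project onto the span of the observed differences. The smallest singular value of $D$ is at least $\sqrt d-O_P(\sqrt k)$. Hence
$$\|Pe_1\|\le\|D^\top e_1\|/s_{\min}(D)=O_P(\sqrt{k/d})=o_P(1).$$
The unconstrained source optimum is $t_0e_1$, with risk $\log2-2c_1$, for constants $t_0,c_1>0$ independent of $d$. The vector $t_0(I-P)e_1$ therefore has source risk at most $\log2-c_1$ with probability tending to one. It is feasible for GRIT at every rank up to $k$, and its consistency penalty is zero.

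On this event, every fitted predictor $w$ has $R_p(w)\le\log2-c_1$. Since $\Psi\ge\log2$, equation (12) gives $\|P_{\mathcal U}w\|\ge\langle w,e_1\rangle\ge c_1/\mu$. Now apply (13). ∎

*Proof of Proposition 2.* We compare the alignment that robustness requires with the alignment available per unit norm. The necessity part of Theorem 2 gives $\phi^r\ge d^{-1/2}$ for large $d$. Under $\mathbb P_1$, Lemma 3 and (18) then give
$$c\le|\langle\widehat w,v_r\rangle|=O_P(\phi^r)\|\widehat w\|$$
with probability tending to one. Thus, for a suitable $c_\eta$ and all large $d$, $\|\widehat w\|\ge c_\eta(d/k)^{r/2}$ with probability at least $1-\eta/2$. The prior gives probability $1-o(1)$ to admissible instances, so averaging yields one with the stated property. ∎
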